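# Exit Waves in Weakly Correlated Bandit Games

Claude

*Autonomous unpublished manuscript*

Firms that run similar projects seldom see each other's results, but they do see who gives up. Salomon, Rosenberg and Vieille [1, 2] model this with two players who face correlated exponential bandits. With positively correlated arms an exit is bad news, and in the symmetric equilibrium the other player, if still unsuccessful, follows at once. With negatively correlated arms an exit is good news, and the two players never leave together. With many players, Murto and Välimäki [3] obtain *exit waves* from the first mechanism: arms are tied to a common state, and each exit makes the others more pessimistic.

We ask whether a large population also leaves in waves when exits are good news. Negative correlation among $n$ exchangeable arms is at most of order $1/n$, as when a known fraction of the arms is good. We therefore study correlations of order $1/n$, of either sign, and assume that the number of good arms is asymptotically normal. Payoffs are private. We consider all $\varepsilon_n$-equilibria with $\varepsilon_n=o(1/n)$, and show that such equilibria exist.

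The contrast between good and bad news then disappears. Almost all exits occur within $O(n^{-1/2})$ of the one-player exit date. Suppose that $n$ times the correlation has a non-zero limit. On this time scale, and in *every* equilibrium, the limit distribution of exit dates is purely atomic, with atoms at the levels where the running maximum of a Brownian motion pauses. For symmetric equilibria we find the exact law of the wave sizes. The waves before the last one follow the Poisson–Dirichlet law $\mathrm{PD}(\frac12,\frac12)$, whatever the parameters and the sign of the correlation.

The closest work is [3], which treats symmetric equilibria with a positive correlation that stays fixed as $n$ grows. Klein and Rady [4] study negative correlation with public payoffs and two or three players. Exits that take no time also arise in the war of attrition of Bulow and Klemperer [5], where players compete for prizes. Nirei et al. [6] use a first-passage argument to obtain power-law herd sizes in a static trading model with complementarities. We know of no earlier limit theorem for the regime studied here.

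## 1 The model

### 1.1 The setup

There are $n$ players, and time is continuous. Each player has a risky arm, which is good or bad. A good arm first succeeds at an exponential time with parameter $\lambda$, and a bad arm never succeeds. Given the types, the success times $\tau_1,\dots,\tau_n$ are independent.

A player may drop out at any time, irreversibly. Dropping out is worth $s>0$, a success is worth $\gamma>s$, and the discount rate is $r>0$. Each player observes his own success and the exits of the others. This is the Observed Actions scenario of [1].

Set $p_*:=rs/(\lambda(\gamma-s))$, assume $p_*<1$, and fix $p\in(p_*,1)$. These parameters do not depend on $n$. Let $S$ be the number of good arms.

**Assumption (A).** *For each $n$, the types are exchangeable. The variable $\xi_n:=(S-pn)/\sqrt n$ converges in distribution to a centered normal variable $\xi$, possibly degenerate, and $\mathbf E\xi_n^2\to\mathbf E\xi^2$.*

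As in [1], we measure correlation by the covariance $\rho_n$ between the indicators that two given arms are good. Under (A),
$$n\rho_n\to\bar\rho:=\mathbf E\xi^2-p(1-p)\ \ge\ -p(1-p).$$
The lower bound is attained when exactly $\lfloor pn\rfloor$ arms are good. Other negative values arise when the arms are drawn without replacement from a pool of size proportional to $n$. Positive values arise when all arms share a small random shift in quality.

### 1.2 Strategies

#### 1.2.1 One-player game

A lone player with prior $p$ drops out when his belief falls to $p_*$. This happens at the date $T_*$ defined by
$$x:=e^{-\lambda T_*},\qquad m:=1-p+px,\qquad px/m=p_* .$$
Here $m$ is the probability of having no success by $T_*$.

#### 1.2.2 The $n$-player game

A successful player stays forever. To allow immediate reactions, we divide play into stages, as in [7]. A stage starts at date $0$, and a new one starts whenever some players drop out.

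At the start of a stage, each remaining player chooses a date, which may be the current date or $+\infty$. He drops out at that date if he is still unsuccessful and the stage has not ended strictly earlier. A strategy maps public histories measurably to distributions over dates. A profile is *symmetric* if, after each history, all remaining players use the same distribution.

In an $\varepsilon$-equilibrium, no deviation raises a player's ex ante payoff by more than $\varepsilon$. An *equilibrium sequence* is a sequence of $\varepsilon_n$-equilibria of the $n$-player games with $n\varepsilon_n\to0$. Exact equilibria are covered whenever they exist.

**Proposition 1.** *For every $n$ and $\varepsilon>0$, there is a symmetric $\varepsilon$-equilibrium.*

## 2 Results

Let $\theta_j$ be the date at which player $j$ drops out, with $\theta_j=+\infty$ if he never does. Set
$$y_j:=\sqrt n\,(\theta_j-T_*),\qquad \nu_n:=\frac1{mn}\sum_{j:\,\theta_j<\infty}\delta_{y_j}.$$
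We view $\nu_n$ as a random finite measure on $\mathbb R$, with the weak topology. A *wave* is an atom of a limit of $\nu_n$. It thus stands for a positive fraction of the players, who leave within $o(n^{-1/2})$ of each other.

Two constants govern the limit:
$$\kappa:=1-m+\frac{\bar\rho\,(1-x)^2}{m},\qquad c:=\frac{|\bar\rho|\,(1-x)}{\lambda p(1-p)\sqrt{\kappa m}}.$$
One has $\kappa\ge p_*(1-x)>0$. We let $B$ be a standard Brownian motion on $[0,1]$, and $\bar B(u):=\max_{v\le u}B(v)$.

### 2.1 Arbitrary equilibria

**Theorem 1 (any equilibrium)** *Assume (A), and fix an equilibrium sequence.*

*(i) The sequence $(\nu_n)$ is tight. Each of its limits in distribution is the image of a random probability measure $\mu$ on $[0,1]$ under the map $u\mapsto c\bar B(u)$. The measure $\mu$ may depend on $B$. It has a density between $1/K$ and $K$, where $K$ depends only on $m$ and $\kappa$.*

*(ii) If $\bar\rho\neq0$, each limit is almost surely purely atomic, and its $i$-th largest atom has mass of exact order $i^{-2}$. There is a last atom, whose location is distributed as $c\,|\mathcal N(0,1)|$.*

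*(iii) The sum of the $n$ expected payoffs differs by $o(1)$ from its value when all unsuccessful players drop out at $T_*$.*

In the proof, $cB$ is the best estimate of the ideal exit date, given the exits seen so far. The calendar follows this estimate upwards, but cannot follow it back down. While the estimate is below its past maximum, players keep leaving and the date stays frozen. When $\bar\rho>0$, a wave is fed by an excess of exits. When $\bar\rho<0$, it is fed by a shortage of exits, and it stops once enough players have left.

The precision $o(1/n)$ cannot be relaxed to $O(1/n)$. Dropping out at $T_*$ is always an $O(1/n)$-equilibrium, by Lemma 1(iii) below, and it yields $\nu_n\to\delta_0$.

### 2.2 Symmetric equilibria

Let $\varphi_\kappa(u):=\kappa u/(1-u+\kappa u)$ be the map of $[0,1]$ that multiplies odds by $\kappa$. Recall that $\mathrm{PD}(\frac12,\frac12)$ is the law of the decreasing rearrangement of $(V_1,(1-V_1)V_2,\dots)$, where the $V_i$ are independent and $V_i\sim\mathrm{Beta}(\frac12,\frac{i+1}2)$.

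**Theorem 2 (symmetric equilibria)** *Assume (A) and $\bar\rho\ne0$. Along every symmetric equilibrium sequence, $\nu_n$ converges in distribution to the image $\nu$ of Lebesgue measure on $[0,1]$ under $u\mapsto c\bar B(\varphi_\kappa(u))$. Moreover:*

*(i) The mass $L$ of the last wave is distributed as $\kappa\zeta^2/(1+\kappa\zeta^2)$, where $\zeta$ is standard Cauchy.*

*(ii) The masses of the other waves, ranked and divided by $1-L$, have law $\mathrm{PD}(\frac12,\frac12)$ and are independent of $L$.*

*(iii) Two exit dates drawn independently from $\nu$ coincide with ex ante probability*
$$\frac13+\frac23\left(\frac{\sqrt\kappa}{1+\sqrt\kappa}\right)^2 .$$

If $\bar\rho<0$, then $\kappa<1$, and this probability lies between $1/3$ and $1/2$. For instance, if exactly half of the arms are good and $p_*=1/3$, then $\kappa=1/6$ and the probability is about $0.39$. With two negatively correlated players, it is zero.

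Both theorems also hold for exact equilibria in discrete time, with periods of length $o(n^{-1/2})$. See Section 3.6.

## 3 Proofs

We write $t(y):=T_*+y/\sqrt n$. The letter $C$ denotes constants that do not depend on $n$, and $o_P(1)$ denotes terms that vanish in probability.

### 3.1 Regret

We let every arm run, even after it is abandoned. Let $N_t:=\#\{j:\tau_j>t\}$. Let
$$\pi_t:=1-(n-S)/N_t$$
be the proportion of good arms among these $N_t$ arms, with $\pi_t=0$ if $N_t=0$. The process $\pi_t$ is non-increasing. Set $\hat\tau:=\inf\{t:\pi_t\le p_*\}$.

Let $\mathcal D_t$ be generated by all random devices and by all successes up to date $t$. By exchangeability, $\tau_j$ has intensity $\lambda\pi_t1_{\{t<\tau_j\}}$ in the filtration $\mathcal D_t\vee\sigma(S)$. Hence, if player $j$ drops out at a $(\mathcal D_t)$-stopping time $\sigma$ unless he has succeeded, his payoff is
$$s+\lambda(\gamma-s)\,\mathbf E\int_0^{\sigma\wedge\tau_j}e^{-ru}(\pi_u-p_*)\,du .$$
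Up to a term that does not depend on $\sigma$, this equals $-\lambda(\gamma-s)\mathbf E\,\ell_j(\sigma)$, where
$$\ell_j(t):=\int_{\hat\tau}^{t}1_{\{u<\tau_j\}}e^{-ru}(p_*-\pi_u)\,du$$
is the *regret*. Let $\ell(t)$ be the same integral without the indicator. Both functions are non-increasing before $\hat\tau$ and non-decreasing afterwards. One has $0\le\ell_j\le\ell$, and $\ell_j(t)=\ell(t)$ if $\tau_j>\max(t,\hat\tau)$.

Set $b:=\lambda p_*(1-p_*)$ and
$$Y_n:=\frac{\sqrt n\,(\pi_{T_*}-p_*)}{b},\qquad Z_n:=\frac{N_{T_*}-mn}{\sqrt{nm(1-m)}}.$$
Given $S$, the variable $n-N_{T_*}$ is binomial with parameters $(S,1-x)$. So $(N_{T_*}-mn)/\sqrt n$ converges, jointly with $\xi_n$, to a variable $\tilde N$ such that $\tilde N+(1-x)\xi$ is $\mathcal N(0,px(1-x))$ and independent of $\xi$. Linearizing $\pi_{T_*}$ shows that $Y_n$ converges jointly to $Y=(\xi+(1-p_*)\tilde N)/(mb)$. A direct computation gives
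$$\mathbf E\tilde N^2=m\kappa,\qquad \mathbf E[Y\tilde N]=-\frac{\bar\rho\,(1-x)}{\lambda p(1-p)}.$$
The limit $Z$ of $Z_n$ therefore satisfies, for some constant $\beta$,
$$\mathbf EZ^2=k:=\frac{\kappa}{1-m},\qquad \mathbf E[Y\mid Z]=\beta Z,\qquad \beta^2k=c^2 .\tag{1}$$

Finally, set $b':=mbe^{-rT_*}/2$, and
$$Q_t:=\frac{N_t}{n}(\pi_t-p_*),\qquad q(t):=p(1-p_*)(e^{-\lambda t}-x).$$

**Lemma 1.**

*(i) $\sqrt n(\hat\tau-T_*)=Y_n+o_P(1)$. Locally uniformly in $y$, $\;mn\,\ell(t(y))=b'(y-Y_n)^2+o_P(1)$.*

*(ii) The variables $F_n:=\sqrt n\sup_t|Q_t-q(t)|$ have uniformly integrable squares.*

*(iii) $\mathbf E\sum_j\ell_j(T_*)\to b'\,\mathbf EY^2$.*

*Proof.* (i) For fixed $y$, one has $N_{T_*}-N_{t(y)}=\sqrt n\,(\lambda pxy+o_P(1))$. Hence
$$\sqrt n\,(p_*-\pi_{t(y)})=b(y-Y_n)+o_P(1).$$
By monotonicity in $y$, this holds locally uniformly. Both claims follow.

(ii) Let $N^G_t$ be the number of good arms with no success by $t$. Then $nQ_t=(1-p_*)N_t^G-p_*(n-S)$, so
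$$F_n\le|\xi_n|+n^{-1/2}\sup_t|N^G_t-Se^{-\lambda t}|.$$
By (A), the $\xi_n^2$ are uniformly integrable. By the Dvoretzky–Kiefer–Wolfowitz inequality, the last term exceeds $z$ with probability at most $2e^{-2z^2}$.

(iii) By (i), $\sum_j\ell_j(T_*)=b'Y_n^2+o_P(1)$. This sum is also the integral of $ne^{-rt}|Q_t|$ over the interval between $\hat\tau$ and $T_*$. On that interval $Q_t$ and $q(t)$ have opposite signs, so both are at most $F_n/\sqrt n$ in absolute value. For every $\eta>0$, one has $\int_0^\infty e^{-rt}1_{\{|q(t)|\le\eta\}}dt\le C\eta$. The sum is thus at most $CF_n^2$, and (ii) applies. ∎

We now fix an equilibrium sequence. Any player can ignore the others and drop out at $T_*$. Summing the $n$ corresponding equilibrium conditions gives
$$\limsup_n\ \mathbf E\sum_j\ell_j(\theta_j)\le b'\,\mathbf EY^2.\tag{2}$$

**Lemma 2.** *Let $I_A$ be the set of players with $\theta_j<t(-A)$ or $\min(\theta_j,\tau_j)>t(A)$. Then $\lim_{A\to\infty}\limsup_n\mathbf E|I_A|/n=0$.*

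*Proof.* Let $E_A$ be the event that $|\hat\tau-T_*|\le A/(2\sqrt n)$ and $mn\,\ell(t(\pm A))\ge b'A^2/5$. By Lemma 1(i), $\limsup_n\mathbf P(E_A^c)\le\mathbf P(|Y|\ge A/2)$.

Consider the players who satisfy either $\min(\theta_j,\tau_j)>t(A)$, or both $\theta_j<t(-A)$ and $\tau_j>T_*+1$. On $E_A$, for $n$ large, each of them has regret at least $b'A^2/(5mn)$. By (2), their expected proportion is at most $\mathbf P(E_A^c)+C/A^2$.

Finally, a player who drops out before $T_*$ has $\tau_j>T_*+1$ with conditional probability at least $e^{-\lambda(T_*+1)}$. ∎

Set $H_n:=T_*+n^{-1/4}$ and $J_n:=\{j:\theta_j\le H_n\}$. Only $o_P(n)$ arms succeed within $n^{-1/4}$ of $T_*$. Lemma 2 thus shows that, up to $o_P(n)$ players, the following four sets coincide:
$$J_n,\qquad\{j:\theta_j<\infty\},\qquad\{j:|\theta_j-T_*|\le n^{-1/4}\},\qquad\{j:\tau_j>T_*\}.\tag{3}$$

### 3.2 Independent arms

Let $\mathbf P^\circ$ be the law of play when the same strategies are used, but the arms are independently good with probability $p$. Let $g(\cdot\mid\xi)$ be the conditional density of $Z$ given $\xi$, and let $g^\circ$ be the standard normal density.

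**Lemma 3.** *Let $f$ be continuous with compact support in $\mathbb R^2$, and set $h_f(z):=\mathbf E[f(\xi,z)g(z\mid\xi)]/g^\circ(z)$. If the variables $\Psi_n$ are $\mathcal D_{H_n}$-measurable and bounded by $1$, then*
$$\mathbf E[f(\xi_n,Z_n)\Psi_n]-\mathbf E^\circ[h_f(Z_n)\Psi_n]\to0 .$$
*In particular, for events $E_n\in\mathcal D_{H_n}$, one has $\mathbf P(E_n)\to0$ if and only if $\mathbf P^\circ(E_n)\to0$.*

*Proof.* Set
$$z_i:=\frac{i-n(1-p+pe^{-\lambda H_n})}{\sqrt{nm(1-m)}}.$$
Under both laws, $z_{N_{H_n}}=Z_n+o_P(1)$. We may therefore replace $Z_n$ by $z_{N_{H_n}}$.

Given $N_{H_n}$, the set of successful arms is uniformly distributed, and their success dates are independent truncated exponentials. This conditional law is the same under $\mathbf P$ and $\mathbf P^\circ$, and does not depend on $S$. The difference in the statement is thus bounded in absolute value by
$$\sum_i\Big|\mathbf E\big[f(\xi_n,z_i)\,\mathbf P(N_{H_n}=i\mid S)\big]-h_f(z_i)\,\mathbf P^\circ(N_{H_n}=i)\Big|.$$
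This sum has $O(\sqrt n)$ non-zero terms. By the local limit theorem for binomial laws and the convergence of $\xi_n$, they are uniformly $o(n^{-1/2})$.

For the last claim, take $0\le f\le1$ equal to $1$ on a large square. Then $h_f$ is bounded, and is bounded away from $0$ on any prescribed compact set. Conclude by the tightness of $(\xi_n,Z_n)$ under both laws. ∎

In particular, (3) holds under $\mathbf P^\circ$ for the three sets that are determined by date $H_n$.

### 3.3 The information carried by exits

We first break up simultaneous exits. In each stage, attach to each chosen date an independent uniform tie-breaker, which has no effect on play. Order the pairs (date, tie-breaker) lexicographically.

An observer goes through the stages in turn. In each stage he scans the pairs in increasing order, up to and including all those that carry the date at which the stage ends. When he reaches the pair of a player who drops out, he records the player and the pair. He sees nothing else, and he stops once the date exceeds $H_n$.

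The law $G^i_j$ of player $j$'s pair in stage $i$ has no atom. We index stage $i$ by $z\in[i-1,i]$, where $z-(i-1)$ is the average of the $G^i_j$-masses of the scanned set, over the players present. After the stage is over, the observer is idle for the rest of the interval. Each of these masses is Lipschitz in $z$. Exits are therefore recorded one at a time, with continuous compensators. Let $(\mathcal H_z)$ be the observer's filtration, which is constant after $z=n$.

We work under $\mathbf P^\circ$ until further notice. Set
$$w_j(z):=\mathbf P^\circ(\tau_j>T_*\mid\mathcal H_z),\qquad W_n(z):=\mathbf E^\circ[Z_n\mid\mathcal H_z]=\frac{\sum_j(w_j(z)-m)}{\sqrt{nm(1-m)}}.$$

The likelihood of the observer's record is a product of $n$ factors, the $j$-th of which depends only on $\tau_j$. If $j$ has been seen to leave, his factor is proportional to $1_{\{\tau_j>\theta_j\}}$. Otherwise it is
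$$\prod_i\Big(1-G^i_j\big(\text{scanned pairs of stage $i$ with date}<\tau_j\big)\Big),$$
which is non-increasing in $\tau_j$. This has three consequences.

- The $\tau_j$ are independent given $\mathcal H_z$.
- Until $j$ is seen to leave, $w_j$ is continuous, of finite variation, and at most $m$.
- When $j$ leaves, $w_j$ jumps to $\min\{1,\ m/(1-p+pe^{-\lambda\theta_j})\}$ and stays there.

The jump $\Delta_j$ of $w_j$ is at most $1$ in absolute value. By (3), $\Delta_j\ge1-m-o(1)$ for all but $o_P(n)$ players in $J_n$.

The martingales $w_j$ have no common jumps. So the martingales $w_j^2-m^2-[w_j]$ are orthogonal, and each is bounded by $2$. By Doob's inequality, their average vanishes uniformly in $z$, as does the average of the $w_j-m$. Hence, uniformly in $z$,
$$[W_n](z)=1-\frac{\sum_jw_j(z)(1-w_j(z))}{nm(1-m)}+o_P(1).\tag{4}$$

At the end of the scan, $\mathbf E^\circ[w_j(1-w_j)]$ is the least mean square error in predicting $1_{\{\tau_j>T_*\}}$. It is at most the error of the predictor $1_{\{j\in J_n\}}$. By (3), its average over $j$ tends to $0$. By (4) and conditional independence,
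$$[W_n](\infty)=1+o_P(1),\qquad \mathbf E^\circ\big(Z_n-W_n(\infty)\big)^2\to0.\tag{5}$$

The predictable variation $\langle W_n\rangle$ is continuous. It is uniformly $o_P(1)$-close to $[W_n]$, since their difference is a martingale with second moment $O(1/n)$. From now on we index $W_n$ and $\mathcal H$ by the continuous, strictly increasing clock
$$a:=\langle W_n\rangle(z)+z/n^2 .$$
Then $[W_n](a)=a\wedge1+o_P(1)$ uniformly in $a$, and $W_n(1)=Z_n+o_P(1)$ by (5).

For $j\in J_n$, let $a_j$ be the minimum of $1$ and the clock reading at $j$'s exit. Define
$$\Pi_n:=\frac1{mn}\sum_{j\in J_n}\delta_{(a_j,y_j)} .$$

**Lemma 4.** *Every subsequence has a further subsequence along which, under $\mathbf P$, the triple $(Y_n,W_n|_{[0,1]},\Pi_n)$ converges in distribution to some $(Y,W,\Pi)$. Here $W$ is continuous, $\Pi$ is a probability measure on $[0,1]\times\mathbb R$, and:*

*(a) If $(a,y)$ and $(a',y')$ are in the support of $\Pi$ and $a<a'$, then $y\le y'$.*

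*(b) The first marginal $\mu_0$ of $\Pi$ has a density between $1-m$ and $1/(1-m)$.*

*(c) Let $\mathcal F_a$ be generated by $W|_{[0,a]}$ and by the restriction of $\Pi$ to $[0,a]\times\mathbb R$. Then*
$$\mathbf E[Y\mid\mathcal F_a]=M(a):=\frac{\beta k\,W(a)}{1-a+ka},$$
*and $M(a)=cB(\varphi_k(a))$ for a standard Brownian motion $B$.*

*Proof.* We use the martingale central limit theorem [8, Theorem 7.1.4]. It states that martingales started at $0$, with uniformly vanishing jumps, and with quadratic variations that converge in probability to a continuous deterministic function, converge to the continuous Gaussian martingale with that variance function. So under $\mathbf P^\circ$, $W_n$ converges on $[0,1]$ to a Brownian motion $W$.

By Lemmas 2 and 3, $(\Pi_n)$ is tight under $\mathbf P^\circ$, and its total mass tends to $1$. Take a subsequence along which $(W_n,\Pi_n)$ converges to $(W,\Pi)$ under $\mathbf P^\circ$.

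Property (a) holds for $\Pi_n$, and passes to weak limits. For (b), observe that for $0\le a<a'\le 1$,
$$a'-a=\frac1{1-m}\cdot\frac1{mn}\sum_{j\in J_n:\ a<a_j\le a'}\Delta_j^2+o_P(1),$$
and apply the bounds on $\Delta_j$.

For $a<1$, the restriction of $\Pi_n$ to $[0,a]\times\mathbb R$ is $\mathcal H_a$-measurable. The martingales $W_n$ are bounded in $L^2$, and $\mu_0$ has no atom. The martingale property thus passes to the limit, and $W$ is an $(\mathcal F_a)$-Brownian motion under $\mathbf P^\circ$.

Now apply Lemma 3, taking for $\Psi_n$ a bounded continuous function of $(W_n,\Pi_n)$. It shows that $(\xi_n,Z_n,W_n,\Pi_n)$ converges under $\mathbf P$, with $Z=W(1)$. It also shows that the conditional law of $(W,\Pi)$ given $(\xi,Z)$ is its $\mathbf P^\circ$-conditional law given $W(1)$.

By (1), the limit law of $(W,\Pi)$ under $\mathbf P$ is therefore its law under $\mathbf P^\circ$, reweighted by a density proportional to $\exp(\frac12(1-1/k)W(1)^2)$. In particular, (a) and (b) still hold. Moreover, $Y-\beta Z$ is centered and independent of $(W,\Pi)$.

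Under $\mathbf P^\circ$, the law of $W(1)$ given $\mathcal F_a$ is $\mathcal N(W(a),1-a)$. After reweighting, its mean becomes $kW(a)/(1-a+ka)$. This is the formula for $M$.

Finally, under $\mathbf P$ the process $W$ is centered Gaussian, with covariance $a(1-a'+ka')$ for $a\le a'$. So $\sqrt k\,W(a)/(1-a+ka)$ has covariance $\varphi_k(a)$. Since $\beta^2k=c^2$, the last claim follows. ∎

### 3.4 Proof of Theorem 1

We work under $\mathbf P$, along a subsequence given by Lemma 4. Set $\bar M(a):=\max_{a'\le a}M(a')$. We show that $\Pi$ is carried by the graph of $\bar M$.

The measure $\Pi$ is adapted. By (c), we may therefore replace $Y$ by $M(a)$ in any expectation $\mathbf E\int\chi\,Y\,d\Pi$, where $\chi$ is a square integrable function of $(a,y,M(a))$. Throughout, $A$ is such that $\Pi(|y|=A)=0$ almost surely. This excludes only countably many values.

**Step 1: nobody leaves before $\bar M$.** Set $M_n(a):=\beta kW_n(a)/(1-a+ka)$. Consider the following deviation of player $j$. If his strategy tells him to drop out at a date $\theta_j$ with $|y_j|\le A$, he drops out instead at
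$$\sigma_j:=t\big(y_j\vee(M_n(a_j)\wedge A)\big)+n^{-2},$$
unless he succeeds in the meantime. Otherwise he follows his strategy, and $\sigma_j:=\theta_j$.

This deviation is feasible. The decisions of the others at date $\theta_j$ in the current stage are simultaneous with his own, and so are unaffected by it. He observes these decisions, draws all tie-breakers himself, and computes the values that $a_j$ and $W_n(a_j)$ would have taken had he left.

In terms of stages, he chooses the value of $\sigma_j$ that applies if nobody else leaves by $\theta_j$, and revises his choice if somebody does. This is a mixture of pure strategies. Later reactions of the others do not affect his payoff, since he ignores them.

Summing the equilibrium conditions gives $\limsup_n\mathbf E D_n\le0$, where
$$D_n:=\sum_j\big(\ell_j(\theta_j)-\ell_j(\sigma_j)\big).$$
One has
$$|D_n|\le n\int_{t(-A)}^{t(A+1)}|Q_t|\,dt\le C_A(1+F_n),$$
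so the $D_n$ are uniformly integrable.

Among the players with $|y_j|\le A$, only $o_P(n)$ have $\tau_j\le\max(t(A+1),\hat\tau)$. Each of these contributes $O_P(1/n)$ to $D_n$. For the others, $\ell_j=\ell$ at both dates. By Lemma 1(i), $D_n$ converges in distribution to
$$b'\int_{|y|\le A}\Big[(y-Y)^2-\big(y\vee(M(a)\wedge A)-Y\big)^2\Big]\,d\Pi .$$
The bracket is affine in $Y$, so we may replace $Y$ by $M(a)$ in its expectation:
$$\mathbf E\int_{|y|\le A}\Big[(y-M(a))^2-\big(y\vee(M(a)\wedge A)-M(a)\big)^2\Big]\,d\Pi\le0 .$$
This integrand is non-negative, and it is positive when $y<M(a)\wedge A$. Letting $A\to\infty$, we get $y\ge M(a)$ for $\Pi$-almost every $(a,y)$. By continuity, this holds on the whole support of $\Pi$.

By (b), the first coordinates of the support are dense in $[0,1]$. With (a), this yields
$$y\ge\bar M(a)\qquad\Pi\text{-almost everywhere}.\tag{6}$$

**Step 2: nobody leaves after $\bar M$.** In the same way, Lemma 1(i) gives
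$$\sum_j\ell_j(\theta_j)\ge b'\int_{|y|\le A}(y-Y_n)^2\,d\Pi_n+o_P(1).$$
We apply Fatou's lemma, let $A\to\infty$, and use (2):
$$b'\,\mathbf E\int(y-Y)^2\,d\Pi\ \le\ \liminf_n\mathbf E\sum_j\ell_j(\theta_j)\ \le\ b'\,\mathbf EY^2.\tag{7}$$
Thus $y$ is square integrable, and
$$\mathbf E\int\big(y^2-2yM(a)\big)\,d\Pi\le0.$$

On the other hand, $\bar M^2-2\bar MM=-2\int\bar M\,dM$ is a square integrable martingale started at $0$. It is one of the Azéma–Yor martingales [9, Chapter VI]. Since $\mu_0$ is an adapted probability measure,
$$\mathbf E\int\big(\bar M^2-2\bar MM\big)(a)\,d\mu_0(a)=\mathbf E\big(\bar M^2-2\bar MM\big)(1)=0 .$$
The function $y\mapsto y^2-2yM(a)$ is strictly increasing for $y\ge M(a)$. By (6), the last two displays force $y=\bar M(a)$ for $\Pi$-almost every $(a,y)$. In particular, equality holds in (7).

**Step 3: conclusion.** By (3), $\nu_n$ differs from the second marginal of $\Pi_n$ by a measure of mass $o_P(1)$. Its limit is therefore the image of $\mu_0$ under $a\mapsto c\bar B(\varphi_k(a))$.

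Let $\mu$ be the image of $\mu_0$ under $\varphi_k$. The derivative of $\varphi_k$ lies between $k$ and $1/k$. So (i) holds with $K=\max(k,1/k)/(1-m)$.

For (ii), we use the following results of Lévy [9, Chapters VI and XII]. The pair $(\bar B-B,\bar B)$ is distributed as the absolute value of a Brownian motion together with its local time at $0$. The set $\{B=\bar B\}$ is Lebesgue-null. On its complementary intervals, $\bar B$ takes distinct constant values. The length of the $i$-th longest interval, multiplied by $i^2$, has a positive finite limit. The last interval ends at $1$, and $\bar B(1)$ is distributed as $|\mathcal N(0,1)|$. These facts and the bounds on $\mu$ give (ii).

Part (iii) follows from (2), Lemma 1(iii) and the equality in (7), since the initial subsequence was arbitrary. ∎

### 3.5 Proof of Theorem 2

In a symmetric profile, all players who have not been seen to leave have the same likelihood factor. They therefore share a common value $w$ of $w_j$.

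Let $u$ be the number of exits recorded so far, divided by $mn$. By (3), $w_j=1-o(1)$ for all but $o_P(n)$ of the players who have left. Also, the average of the $w_j$ is $m+o_P(1)$. So, uniformly along the scan,
$$mu+(1-mu)w=m+o_P(1).$$
Here $1-mu\ge1-m-o_P(1)$. Solving for $w$ and substituting in (4) gives
$$a\wedge1=1-\frac{(1-mu)\,w(1-w)}{m(1-m)}+o_P(1)=\varphi_{1-m}(u)+o_P(1).$$
Hence $\mu_0$ is the image of Lebesgue measure under $\varphi_{1-m}$. Since $\varphi_k\circ\varphi_{1-m}=\varphi_\kappa$, every subsequential limit of $\nu_n$ has the law of $\nu$. This proves convergence.

By Lévy's theorem, the masses of the waves are distributed as the lengths of the intervals of $[0,1]$ on which $B'\circ\varphi_\kappa$ does not vanish, where $B'$ is a standard Brownian motion. These are the excursion intervals of
$$X(u):=\kappa^{-1/2}(1-u+\kappa u)\,B'(\varphi_\kappa(u)).$$
The process $X$ is centered Gaussian, with covariance $u(1-u')+\kappa uu'$ for $u\le u'$. It is thus a Brownian bridge plus $u$ times an independent $\mathcal N(0,\kappa)$ variable. Its law has a density with respect to Wiener measure that depends only on $X(1)$.

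We use two classical facts.

- The last zero of a Brownian motion on $[0,1]$ has the arcsine law, which is the law of $1/(1+\zeta^2)$. The path before this zero, rescaled to unit length, is a Brownian bridge independent of the zero and of the later path [9, Chapter XII].
- The ranked excursion lengths of a Brownian bridge have law $\mathrm{PD}(\frac12,\frac12)$. Under this law, the expected sum of squares is $1/3$ [10].

A change of density that depends only on $X(1)$ preserves the law of the rescaled bridge, and its independence from the last zero. This gives (ii).

The last zero of $X$ is $1-L$, so $\varphi_\kappa(1-L)$ has the arcsine law. Hence $L/(1-L)$ is distributed as $\kappa\zeta^2$, which gives (i).

The probability in (iii) equals $\mathbf EL^2+\frac13\mathbf E(1-L)^2$. One has
$$\mathbf E(1-L)=\mathbf E\,\frac1{1+\kappa\zeta^2}=\frac1{1+\sqrt\kappa}.$$
Multiplying by $\kappa$ and differentiating in $\kappa$ gives
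$$\mathbf E(1-L)^2=\frac{2+\sqrt\kappa}{2(1+\sqrt\kappa)^2}.$$
The formula in (iii) follows. ∎

### 3.6 Existence and discrete time

*Proof of Proposition 1.* Restrict the dates to $\{0,h,\dots,ih,+\infty\}$. The resulting game is finite, and invariant under permutations of the players. By [11, Theorem 2], it has an equilibrium that is invariant under all these permutations. Exchanging two remaining players leaves the public history unchanged. The equivalent behavior strategies can thus be taken symmetric in our sense. Extend them symmetrically to histories off the grid.

Against this profile, a deviator can round each of his dates up to the next permitted one. This costs him at most $rsh+se^{-rih}$, which is below $\varepsilon$ for suitable $h$ and $i$. ∎

Finally, suppose that dates are restricted to a grid of mesh $h_n=o(n^{-1/2})$ that extends beyond $T_*+1$. Several stages at the same date may be allowed or not. Consider exact equilibria of these games.

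The proofs above use only two deviations: dropping out at $T_*$, and the deviation of Step 1. Move each of them to the next strictly later grid date. By Lemma 1(ii), this changes the sum of the regrets by at most
$$C_A\sqrt n\,h_n(1+F_n),$$
which tends to $0$ in $L^1$. Theorems 1 and 2 therefore hold for these equilibria as well.

## References

[1] A. Salomon, D. Rosenberg and N. Vieille: Correlated Bandit Games, manuscript.

[2] D. Rosenberg, A. Salomon and N. Vieille (2013): On games of strategic experimentation, *Games and Economic Behavior*, Vol. 82, 31–51.

[3] P. Murto and J. Välimäki (2011): Learning and information aggregation in an exit game, *Review of Economic Studies*, Vol. 78, 1426–1461.

[4] N. Klein and S. Rady (2011): Negatively correlated bandits, *Review of Economic Studies*, Vol. 78, 693–732.

[5] J. Bulow and P. Klemperer (1999): The generalized war of attrition, *American Economic Review*, Vol. 89, 175–189.

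[6] M. Nirei, J. Stachurski, K. Takaoka and T. Watanabe (2018): Herding and power laws in financial markets, CARF Working Paper F-434.

[7] P. Murto and J. Välimäki (2013): Delay and information aggregation in stopping games with private information, *Journal of Economic Theory*, Vol. 148, 2404–2435.

[8] S. Ethier and T. Kurtz (1986): *Markov Processes: Characterization and Convergence*, Wiley.

[9] D. Revuz and M. Yor (1999): *Continuous Martingales and Brownian Motion*, third edition, Springer.

[10] J. Pitman and M. Yor (1997): The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator, *Annals of Probability*, Vol. 25, 855–900.

[11] J. Nash (1951): Non-cooperative games, *Annals of Mathematics*, Vol. 54, 286–295.
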